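# ALMOST EVERY LINEAR PERTURBATION OF THE OBJECTIVE ELIMINATES CRITICAL MULTIPLIERS: CONSEQUENCES FOR STABILIZED SQP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local theory of stabilized sequential quadratic programming (SQP) needs no constraint qualification, but it assumes that the iterates come close to a noncritical Lagrange multiplier. The global theory does not deliver this, and critical multipliers are known to attract Newton-type methods. This paper shows that the obstacle is exceptional in the objective, however degenerate the constraints may be. Fix twice-continuously differentiable problem functions, and add a linear term to the objective without changing the constraints. For almost every such term, no KKT point has a critical multiplier, and all multipliers at a KKT point give the same nonsingular reduced Hessian. The absence of critical multipliers extends to constraints defined by a closed convex semialgebraic set, such as the semidefinite cone.

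These results are applied to a stabilized SQP method with a second-order augmented Lagrangian safeguard. For almost every linear term, and every starting point for which the safeguarding iterates are well defined and bounded, there are two possibilities. Either the method converges superlinearly to a strict local minimizer (quadratically if the second derivatives are Lipschitz), or the multiplier estimates tend to infinity. The second case cannot occur if the safeguarding iterates have a feasible limit point at which the constraints satisfy a local error bound, or the linear independence condition for complementarity constraints. For analytic or semialgebraic constraints, it occurs only if none of their limit points has a Lagrange multiplier.

**Key words.** Nonlinear programming, degenerate constraints, stabilized SQP, critical multipliers, generic properties, augmented Lagrangian, complementarity constraints.

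**AMS subject classifications.** 49J53, 49M37, 65K05, 90C30, 90C31, 90C55

## 1. Introduction

The subject of this paper is the family of problems

$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\;\; f_v(x)=f(x)-v^Tx\quad\text{subject to}\quad c(x)=0,\quad x_{\mathcal B}\ge0,$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are $C^2$, the set $\mathcal B$ indexes the bounded variables, and $v\in\mathbb R^n$ is a parameter. The constraints do not depend on $v$. Any degeneracy built into them, such as redundant equations or complementarity conditions, is therefore present in every member of the family.

Stabilized SQP methods were devised for such constraints by Wright [25] and Hager [15]. They converge superlinearly near a multiplier satisfying the second-order sufficient conditions [12], and, for equality constraints, near any noncritical multiplier [17]. See [16, 27] for recent developments of the local theory.

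Gill, Kungurtsev and Robinson [13] combine this local behavior with global convergence to second-order points. Their rate theorem assumes that a subsequence of the iterates converges to a primal-dual pair satisfying the sufficient conditions [13, Assumption 4.2]. Their global theory provides only the necessary conditions, and provides these only under the Mangasarian-Fromovitz constraint qualification (MFCQ) and a weak constant rank condition (WCRC). They point out two resulting difficulties. The dual iterates may have no limit point, notably for complementarity constraints, and a dual limit point may be critical. Other globalizations also obtain the fast rate from an assumption on the dual iterates [19, 26]. The second difficulty is regarded as typical of degenerate problems: when the multiplier is not unique, critical multipliers usually exist and attract the iterates [18].

It is shown here that, for almost every $v$, critical multipliers do not exist, and the assumption on the dual iterates can be replaced by assumptions on the constraints. The main results are the following.

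- For arbitrary $C^2$ functions and almost every $v$, no KKT point has a critical multiplier, and every KKT point satisfies a Lipschitz error bound. This holds for constraints $G(x)\in K$ with $K$ any closed convex semialgebraic set (Theorem 2.1). For (NP), the reduced Hessian is also nonsingular and independent of the multiplier (Corollary 2.1). No constraint qualification is used.

- A safeguarded stabilized SQP method is formulated whose local steps each solve one strictly convex quadratic program (QP). For almost every $v$, if the safeguarding iterates are well defined and bounded, the method converges superlinearly to a strict local minimizer unless the multiplier estimates tend to infinity. For analytic or semialgebraic constraints, the latter happens only if no limit point of the safeguarding iterates is a KKT point (Theorem 5.1).

- Under a coercivity condition, and for almost every $v$, superlinear convergence to a strict local minimizer occurs from every feasible starting point if each feasible point satisfies a local error bound or the linear independence condition for complementarity constraints (Corollary 5.1). For the $\ell_\infty$ penalty function with almost every penalty weight, no condition on the constraints is needed (Corollary 5.2).

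Generic optimality conditions go back to Spingarn and Rockafellar [24], who perturb the right-hand sides of the constraints as well as the objective. That perturbation restores linear independence of the active gradients, and so removes the degeneracy that is of interest here. Drusvyatskiy, Ioffe and Lewis [10] perturb only the objective of a semialgebraic problem and obtain identifiable manifolds and quadratic growth. These are properties of the feasible set, whereas criticality depends on the functions that describe it. For their results on multipliers, the constraints are perturbed too. Generic strict complementarity under objective perturbations is studied in [11, 21]. Andreani et al. [5] obtain second-order necessary conditions for every multiplier under a directional rank condition. Theorem 2.1 requires no rank condition and no algebraic structure of $f$ or $G$.

The results have definite limits. A particular $v$, such as $v=0$, may be exceptional, and a perturbation may leave a problem with no multipliers at all (Example 6.2). No bound is given on the size of the region of fast convergence, and no numerical results are reported.

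Section 2 establishes the generic properties. Section 3 defines the method, and Sections 4 and 5 analyze its local and global convergence. Section 6 gives two examples.

### 1.1. Notation and terminology

The two-norm is used throughout. The gradient of $f_v$ is $g(x)$, the Jacobian of $c$ is $J(x)$, and
$$z(x,y)=g(x)-J(x)^Ty,\qquad H(x,y)=\nabla^2f(x)-\textstyle\sum_i y_i\nabla^2c_i(x).$$
The active set is $\mathcal A(x)=\{i\in\mathcal B:x_i=0\}$, and $\mathcal F(x)$ is its complement in $\{1,\dots,n\}$. The restriction of the quadratic form $H(x,y)$ to
$$T(x)=\{u: J(x)u=0,\ u_{\mathcal A(x)}=0\}$$
is the *reduced Hessian*. A form on the zero subspace is regarded as positive definite.

The KKT residual is $r(x,y)=\|(c(x),w(x,y))\|$, where $w_i=\min(x_i,z_i)$ for $i\in\mathcal B$ and $w_i=z_i$ otherwise. The point $x^*$ is a KKT point if $\mathcal Y(x^*)=\{y:r(x^*,y)=0\}$ is nonempty. For a given KKT point, $J_*=J(x^*)$ and
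$$\delta(x,y)=\|x-x^*\|+\operatorname{dist}(y,\mathcal Y(x^*)).$$

"Almost every" and "null" refer to Lebesgue measure. On a manifold they are understood in local coordinates, with counting measure in dimension zero. "Definable" means definable in some o-minimal structure on the real field [9]. Semialgebraic sets are definable. The function $c$ is called *tame* if its restriction to each closed ball is definable. Semialgebraic functions and real-analytic functions are tame.

## 2. Generic Properties of KKT Points

### 2.1. Convex constraint sets

Consider the more general problem of minimizing $f_v(x)$ subject to $G(x)\in K$.

**Assumption 2.1.** *The functions $f$ and $G$ are $C^2$, and $K$ is closed, convex and definable.*

Let $N_K$ denote the normal cone of $K$, which is empty outside $K$. The KKT conditions are the case $a=0$, $b=0$ of the system
$$\nabla f_v(x)+G'(x)^T\lambda=a,\qquad \lambda\in N_K(G(x)+b).\tag{2.1}$$

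**Definition 2.1** ([23]). *A multiplier $\lambda^*$ at a KKT point $x^*$ is critical if there exist $d\ne0$ and $\xi$ such that $(G'(x^*)d,\xi)$ is in the contingent cone to the graph of $N_K$ at $(G(x^*),\lambda^*)$, and*
$$\nabla^2\big(f+\lambda^{*T}G\big)(x^*)\,d+G'(x^*)^T\xi=0.$$

For (NP), this is the notion used in [17, 18].

By a theorem of Loi [20], $K$ has a Verdier stratification. This is a partition into finitely many $C^2$ manifolds, called strata, with two properties. First, a stratum $S$ that meets the closure of another stratum $S'$ is contained in that closure. Second, in this case each unit tangent vector to $S$ at $\bar\zeta$ is within $C\|\zeta-\bar\zeta\|$ of the tangent space to $S'$ at $\zeta$, with $C$ locally uniform around each point of $S$. The same estimate holds for $S'=S$ because $S$ is $C^2$.

As $N_K(\zeta)$ is orthogonal to the stratum containing $\zeta$, each point of a stratum $S$ has a neighborhood in which
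$$|\lambda^Tt|\le C\|\lambda\|\,\|t\|\,\|\zeta-\bar\zeta\|\quad\text{for all }\bar\zeta\in S,\ t\in T_{\bar\zeta}S,\ \zeta\in K,\ \lambda\in N_K(\zeta).\tag{2.2}$$
Estimates of this type are used in nonsmooth optimization in [7, 8]. If $K$ is polyhedral, the strata are taken to be the relative interiors of its faces, and (2.2) holds with $C=0$.

Cover each stratum $S$ by countably many open sets $U$ such that $S\cap U=\psi^{-1}(0)$ for a $C^2$ submersion $\psi$ on $U$. Let $F=\psi\circ G$. For each subset $I$ of the components of $F$, define
$$M=\{x\in G^{-1}(U):F_I(x)=0,\ F_I'(x)\text{ has full row rank}\},\qquad Z=\{x\in M:F(x)=0\}.$$
This gives countably many $C^2$ manifolds $M$, of dimension $n-|I|$. The points of $Z$ are feasible.

The manifold $M$ is said to be *adapted* to $x^*$ if $x^*\in Z$ and $I$ indexes a basis of the row space of $F'(x^*)$. Every feasible point has an adapted manifold. Its tangent space at $x^*$ is $T=\operatorname{null}F'(x^*)$. Near $x^*$ it has a $C^2$ parametrization $\theta:T\to M$ with
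$$\theta(s)-x^*-s\in T^\perp,\qquad \theta(s)-x^*-s=O(\|s\|^2).$$
Finally, let $W(x)=G'(x)^TN_K(G(x))$. As $N_K(G(x^*))$ is orthogonal to $S$, the convex cone $W(x^*)$ is contained in $T^\perp$.

**Lemma 2.1.** *Let Assumption 2.1 hold, and let a null subset $M^0$ of each manifold $M$ be given. For almost every $v$, the following hold for every KKT point $x^*$ and every $M$ adapted to $x^*$.*

(i) *The point $x^*$ is not in $M^0$, and is a Lebesgue density point of $Z$ in $M$.*

(ii) *The vector $w^*=-\nabla f_v(x^*)$ is in the interior of $W(x^*)$ relative to $T^\perp$.*

(iii) *The function $f_v\circ\theta$ has zero gradient and a nonsingular Hessian $R$ at $s=0$.*

**Proof.** It suffices to consider one manifold $M$. Define
$$\Phi(x,\eta)=\nabla f(x)+F_I'(x)^T\eta,\qquad (x,\eta)\in M\times\mathbb R^I.$$
This is a $C^1$ map from an $n$-dimensional manifold to $\mathbb R^n$. It maps null sets to null sets, and its critical values form a null set by Sard's theorem. If $M$ is adapted to a KKT point $x^*$, then $w^*\in T^\perp$. Hence $w^*=F_I'(x^*)^T\eta$ for a unique $\eta$, and $v=\Phi(x^*,\eta)$. It remains to show that the pairs $(x^*,\eta)$ for which a conclusion fails are either critical points of $\Phi$ or lie in a null set.

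By the Lebesgue density theorem, the points violating (i) form a null subset of $M$. Its product with $\mathbb R^I$ is null.

For (ii), which is trivial if $I$ is empty, let
$$\Gamma=\{(x,\eta)\in Z\times\mathbb R^I:F_I'(x)^T\eta\in W(x)\}.$$
This set is $\sigma$-compact, being a projection of a closed set of triples $(x,\eta,\lambda)$. Its sections $\Gamma_x$ are convex. A vector $\eta$ is interior to $\Gamma_x$ if and only if, for some integer $j\ge1$, all the pairs $(x,\eta\pm e_i/j)$ lie in $\Gamma$. The pairs in $\Gamma$ for which this fails therefore form a Borel set. Each of its sections is contained in the boundary of a convex set, so it is null by Fubini's theorem.

For (iii), the function $f_v+\eta^TF_I$ agrees with $f_v$ on $M$ and has zero gradient at $x^*$. Hence $R$ is the restriction to $T$ of its Hessian $Q$ at $x^*$. The derivative of $\Phi$ maps $(u,\xi)\in T\times\mathbb R^I$ to $Qu+F_I'(x^*)^T\xi$. It is singular exactly when $Qu\in T^\perp$ for some nonzero $u\in T$, that is, when $R$ is singular. ∎

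Part (i) takes the place of a constraint qualification. It implies that for each $u\in T$ there are sequences with
$$t_j\downarrow0,\qquad s_j/t_j\to u,\qquad \theta(s_j)\in Z,\tag{2.3}$$
since otherwise $\theta^{-1}(Z)$ would miss a truncated open cone at the origin. The $C^2$ function $F\circ\theta$ vanishes at each $s_j$. Its first-order Taylor expansion along these sequences gives $(F\circ\theta)'(0)=0$. The second-order expansion then gives $(F\circ\theta)''(0)[u,u]=0$ for every $u$. Consequently,
$$(F\circ\theta)(s)=o(\|s\|^2)\qquad\text{and}\qquad (F\circ\theta)'(s)=o(\|s\|).\tag{2.4}$$
Thus the constraints whose gradients are redundant at $x^*$ are also redundant to second order along $M$.

**Theorem 2.1.** *Let Assumption 2.1 hold. For almost every $v$, every KKT point $x^*$ has the following properties.*

(i) *Some multiplier lies in the relative interior of $N_K(G(x^*))$, and the critical cone is the subspace $T$.*

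(ii) *For each $\Lambda>0$ there are positive constants $\kappa$ and $\varepsilon$ such that every solution of (2.1) with $\|x-x^*\|\le\varepsilon$ and $\|\lambda\|\le\Lambda$ satisfies*
$$\|x-x^*\|\le\kappa\,(\|a\|+\|b\|).$$

(iii) *No multiplier at $x^*$ is critical.*

**Proof.** Let $v$ be as in Lemma 2.1, and let $M$ be adapted to $x^*$.

The relative interior of $W(x^*)$ is the image under $G'(x^*)^T$ of the relative interior of $N_K(G(x^*))$. This gives the first claim of (i). A direction $d$ is in the critical cone if and only if $w^Td\le0=w^{*T}d$ for all $w\in W(x^*)$. By Lemma 2.1(ii), this is equivalent to $d\in T$.

Suppose that (ii) fails. Then there are solutions $(x_k,\lambda_k,a_k,b_k)$ of (2.1) such that $\lambda_k$ is bounded,
$$0<t_k=\|x_k-x^*\|\to0,\qquad (a_k,b_k)=o(t_k),\qquad (x_k-x^*)/t_k\to d,$$
with $\|d\|=1$. Let $\zeta_k=G(x_k)+b_k$.

The first step is to show that $d\in T$. The monotonicity of $N_K$ gives
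$$(\lambda_k-\lambda)^T(\zeta_k-G(x^*))\ge0\quad\text{for all }\lambda\in N_K(G(x^*)).$$
Here $(\zeta_k-G(x^*))/t_k\to G'(x^*)d$, and (2.1) gives $G'(x^*)^T\lambda_k\to w^*$. Hence $(w^*-w)^Td\ge0$ for all $w\in W(x^*)$. Lemma 2.1(ii) then implies that $d\in T$.

Let $s_k$ be the projection of $x_k-x^*$ onto $T$, and let $\bar x_k=\theta(s_k)$. As $d\in T$, it holds that $s_k/t_k\to d$ and $x_k-\bar x_k=o(t_k)$. Let $\gamma=G\circ\theta$. By (2.4), $\psi(\gamma(s_k))=o(t_k)$. As $\psi$ is a submersion, there are points $\bar\zeta_k\in S$ with $\bar\zeta_k-\gamma(s_k)=o(t_k)$. It follows that $\zeta_k-\bar\zeta_k=o(t_k)$.

Fix $u\in T$. The second estimate of (2.4) gives
$$\psi'(\bar\zeta_k)\gamma'(s_k)u=(F\circ\theta)'(s_k)u+o(t_k)=o(t_k).$$
Thus $\gamma'(s_k)u$ is within $o(t_k)$ of the tangent space to $S$ at $\bar\zeta_k$. Inequality (2.2) now gives
$$\lambda_k^T\gamma'(s_k)u=o(t_k).\tag{2.5}$$
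As $\nabla f$ and $G'$ are locally Lipschitz, (2.1) implies that $\nabla f_v(\bar x_k)+G'(\bar x_k)^T\lambda_k=o(t_k)$. Taking the inner product with $\theta'(s_k)u$ and using (2.5) gives
$$(f_v\circ\theta)'(s_k)u=o(t_k).$$
The left-hand side is $t_k\,d^TRu+o(t_k)$. As $u$ is arbitrary, $Rd=0$, which contradicts Lemma 2.1(iii). This proves (ii).

Finally, suppose that $\lambda^*$ is critical, with $d$ and $\xi$ as in Definition 2.1. Then there are $t_k\downarrow0$ and
$$\zeta_k=G(x^*)+t_kG'(x^*)d+o(t_k),\qquad \lambda_k=\lambda^*+t_k\xi+o(t_k),$$
with $\lambda_k\in N_K(\zeta_k)$. The pair $(x^*+t_kd,\lambda_k)$ solves (2.1) with $(a_k,b_k)=o(t_k)$, which contradicts (ii). ∎

### 2.2. Nonlinear programs

**Definition 2.2.** *Problem (NP) satisfies Condition (G) if every KKT point $x^*$ has the following properties.*

(G1) *Some $y^\circ\in\mathcal Y(x^*)$ satisfies $z_i(x^*,y^\circ)>0$ for all $i\in\mathcal A(x^*)$.*

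(G2) *The reduced Hessian is nonsingular, and is the same for every $y\in\mathcal Y(x^*)$.*

(G3) *For each $y^*\in\mathcal Y(x^*)$, it holds that $\delta(x,y)=\Theta(r(x,y))$ near $(x^*,y^*)$.*

By (G1), the critical cone is $T(x^*)$. If the reduced Hessian is positive definite, then the second-order sufficient conditions hold for every multiplier, and $x^*$ is a strict local minimizer.

**Corollary 2.1.** *If $f$ and $c$ are $C^2$, then Condition (G) holds for almost every $v$. Moreover, for almost every $v$, a KKT point is a local minimizer if and only if its reduced Hessian is positive definite.*

**Proof.** Take $G(x)=(c(x),x_{\mathcal B})$, $K=\{0\}\times\mathbb R_+^{\mathcal B}$ and $\lambda=-(y,z_{\mathcal B})$. The map $F$ may be taken to be $(c(x),x_{\mathcal A(x^*)})$, so that $T=T(x^*)$. Property (G1) is Theorem 2.1(i).

For any multiplier, the Lagrangian $f_v+\lambda^TG$ has zero gradient at $x^*$. By (2.4), its composition with $\theta$ differs from $f_v\circ\theta$ by $o(\|s\|^2)$. The reduced Hessian is therefore $R$, which proves (G2).

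For (G3), the bound $r=O(\delta)$ follows from the local Lipschitz continuity of $r$. For the converse, let $z'=z(x,y)-w(x,y)$. Then $z'$ is zero outside $\mathcal B$, and the vectors $z'_{\mathcal B}$ and $(x-w)_{\mathcal B}$ are nonnegative and complementary. Hence (2.1) holds with $\lambda=-(y,z'_{\mathcal B})$, $a=w$ and $b=-(c,w_{\mathcal B})$. Theorem 2.1(ii) gives $x-x^*=O(r)$. Near $(x^*,y^*)$, the vector $z'$ is supported on $\mathcal A(x^*)$, and $g(x^*)-J_*^Ty-z'=O(r)$. Hoffman's error bound for linear systems then gives $\operatorname{dist}(y,\mathcal Y(x^*))=O(r)$.

If $R$ is not positive definite, then $u^TRu<0$ for some $u\in T$. The feasible points $\theta(s_j)$ of (2.3) then satisfy $f_v(\theta(s_j))<f_v(x^*)$ for large $j$. ∎

**Remark 2.1.** Slack variables need not be perturbed. Suppose that inequalities $h(x)\ge0$ are written as $h(x)-s=0$, $s\ge0$, and apply the preceding arguments to the original problem, with $G=(c,h,x_{\mathcal B})$. The two problems have corresponding KKT points and the same multipliers. The map $u\mapsto(u,h'(x^*)u)$ identifies their reduced Hessians. A point with residual $r$ for the slack problem satisfies $s=h(x)+O(r)$, and gives a solution of (2.1) with $(a,b)=O(r)$. Hence the slack problem satisfies Condition (G) for almost every perturbation of the original variables.

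**Remark 2.2.** Under the MFCQ and WCRC, [13, Theorem 3.1] gives a second-order KKT pair as a feasible limit of a subsequence of iterates of the method of [13]. By Corollary 2.1, for almost every $v$, every multiplier at such a point satisfies the sufficient conditions. Assumption 4.2 of [13] then holds automatically. The method defined next needs neither the MFCQ nor the WCRC.

## 3. The Stabilized SQP Method

The method alternates a safeguarding iteration with a run of stabilized SQP steps. This two-phase structure is that of [26]; see also [19]. The safeguard is a second-order augmented Lagrangian iteration of the kind studied in [1], and is called an M-iteration, as in [13].

### 3.1. The safeguarding iteration

Given a multiplier estimate $y^E$ and a parameter $\mu\in(0,1]$, define
$$L(x)=f_v(x)-c(x)^Ty^E+\frac1{2\mu}\|c(x)\|^2,\qquad \pi(x)=y^E-\frac1\mu c(x).$$
Then $\nabla L=z(x,\pi)$ and $\nabla^2L=H(x,\pi)+J^TJ/\mu$. An M-iteration reduces $L$, subject to $x_{\mathcal B}\ge0$, until
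$$|\nabla_iL(x)|\le\mu\ \text{ for } i\in\mathcal F(x),\qquad \nabla_iL(x)\ge-\mu\ \text{ for } i\in\mathcal A(x),\tag{3.1a}$$
$$u^T\nabla^2L(x)u\ge-\mu\|u\|^2\ \text{ whenever } u_i=0\text{ for all } i\in\mathcal B\text{ with } x_i\le\mu.\tag{3.1b}$$

If the level set of $L$ is compact, such a point can be found in finitely many steps. For $\ell$ sufficiently large, a projected gradient step $x\mapsto x^+$ with step size $1/\ell$ reduces $L$ by at least $\frac12\ell\|x^+-x\|^2$. The point $x^+$ satisfies (3.1a) if $2\ell\|x^+-x\|\le\mu$. If (3.1b) fails at $x^+$, take a step of fixed small length $\beta\le\mu$ along a violating direction, signed so that it is not an ascent direction. This step is feasible, and it reduces $L$ by at least $\frac14\mu\beta^2$ by the uniform continuity of $\nabla^2L$. Each unsuccessful pass therefore gives a fixed decrease.

### 3.2. The local step

Let $(x,y)$ satisfy $x_{\mathcal B}\ge0$ and $r=r(x,y)>0$. Define
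$$\mathcal A_\epsilon=\{i\in\mathcal B:x_i\le r^{1/2}\},\qquad B=H(x,y)+\frac1rJ(x)^TJ(x).$$
Let $D$ be the diagonal matrix with ones in the positions $\mathcal A_\epsilon$ and zeros elsewhere. The local step is *defined* if the principal submatrix of $B$ on the complement of $\mathcal A_\epsilon$ is positive definite. In this case, let $\rho_{\min}$ be the least nonnegative number for which $B+\rho_{\min}D$ is positive semidefinite, and set $\rho=1+\rho_{\min}$. The value $\rho_{\min}$ is obtained from the least eigenvalue of a Schur complement, and $B+\rho D$ is positive definite.

The primal step $p$ solves the strictly convex QP
$$\underset{p}{\text{minimize}}\;\; z(x,y)^Tp+\tfrac12p^TH(x,y)p+\frac1{2r}\|c+Jp\|^2+\frac\rho2\|D(x+p)\|^2\quad\text{subject to}\;\;(x+p)_{\mathcal B}\ge0,\tag{3.2}$$
where $c$ and $J$ are evaluated at $x$. The dual step is $q=-(c+Jp)/r$.

Without its last term, (3.2) is the usual stabilized subproblem with the dual variables eliminated. The last term is a diagonal convexification in the spirit of [14]. It is centered at the bounds, so that it vanishes at the solution.

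### 3.3. Algorithm summary

**Algorithm 1.** Choose $x_0$ with $[x_0]_{\mathcal B}\ge0$, a vector $y_0$, and scalars $\mu_0\in(0,1]$ and $y_{\max}>0$. For $k=1,2,\dots$, do the following.

1. Set $\mu_k=\frac12\mu_{k-1}$. Let $y_k^E$ be the projection of $y_{k-1}$ onto $[-y_{\max},y_{\max}]^m$.
2. *(M-iteration.)* Starting from whichever of $x_{k-1}$ and $x_0$ has the smaller value of $L$, reduce $L$ until (3.1) holds. Call the result $x_k$, and set $y_k=\pi(x_k)$.
3. *(Local run.)* Set $(x,y)=(x_k,y_k)$ and repeat the following.
   - If $r(x,y)=0$, then **stop** if the reduced Hessian is positive definite, and otherwise leave the run.
   - If the local step is not defined, leave the run.
   - If $\|(p,q)\|\le r(x,y)^{1/2}$ and $r(x+p,y+q)\le\frac12r(x,y)$, replace $(x,y)$ by $(x+p,y+q)$. Otherwise, leave the run.

The comparison with $x_0$ in Step 2 is a device of Lu and Zhang [22]. A local run is called *successful* if it stops or is infinite. An unsuccessful run has no effect on the M-iterates $(x_k,y_k)$.

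## 4. Local Convergence

**Lemma 4.1.** *Let Condition (G) hold, and let $(x^*,y^*)$ be a KKT pair with a positive-definite reduced Hessian. The local step is defined at every $(x,y)$ near $(x^*,y^*)$ with $x_{\mathcal B}\ge0$ and $r=r(x,y)>0$. As $(x,y)\to(x^*,y^*)$,*
$$\|(p,q)\|=o(r^{1/2}),\qquad r(x+p,y+q)=o(r).$$
*If the second derivatives of $f$ and $c$ are locally Lipschitz, these estimates improve to $O(r)$ and $O(r^2)$, respectively.*

**Proof.** By (G3), $\delta(x,y)=O(r)$, and hence $\mathcal A_\epsilon=\mathcal A(x^*)$ near $(x^*,y^*)$. As $H(x^*,y^*)$ is positive definite on the null space of $J_*^TJ_*+D$, there are constants $\rho_0\ge1$ and $\alpha>0$ such that $H+\rho_0(J^TJ+D)\succeq\alpha I$ in a neighborhood. For $r\le1/(2\rho_0)$, this gives
$$B+\rho_0D\succeq\alpha I+\frac1{2r}J^TJ.$$
The step is therefore defined, and $\rho_{\min}\le\rho_0$. Moreover,
$$B+\rho D\succeq\frac1{\rho_0}(B+\rho_0D)+\Big(1-\frac1{\rho_0}\Big)(B+\rho_{\min}D)\succeq\frac1{\rho_0}\Big(\alpha I+\frac1{2r}J^TJ\Big).\tag{4.1}$$

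Let $(\hat x,\hat y)=(x+p,y+q)$. The gradient of the QP objective at its solution is
$$\hat z=g+Hp-J^T\hat y+\rho D\hat x.$$
This vector is zero outside $\mathcal B$, and $\hat z_{\mathcal B}$ is nonnegative and complementary to $\hat x_{\mathcal B}$.

Let $\bar y$ be the point of $\mathcal Y(x^*)$ nearest to $y$, and let $\bar z=z(x^*,\bar y)$. Define
$$e_1=g+H(x^*-x)-J^T\bar y-\bar z,\qquad e_2=c+J(x^*-x)+r(\bar y-y),$$
where $H=H(x,y)$ multiplies the vector $x^*-x$. Taylor's theorem gives $e_2=O(r^2)$ and $e_1=o(r)$, with $e_1=O(r^2)$ in the Lipschitz case. Let $u=\hat x-x^*$. As $Dx^*=0$, the definitions of $q$ and $\hat z$ give
$$\hat y-\bar y=-\frac1r(Ju+e_2),\qquad \hat z-\bar z=(B+\rho D)u+e_1+\frac1rJ^Te_2.\tag{4.2}$$
Complementarity gives $u^T(\hat z-\bar z)=-\hat x^T\bar z-x^{*T}\hat z\le-\hat x^T\bar z$. Therefore,
$$u^T(B+\rho D)u+\hat x^T\bar z\le\|e_1\|\,\|u\|+\frac1r\|e_2\|\,\|Ju\|.\tag{4.3}$$
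As $\hat x^T\bar z\ge0$, the inequalities (4.1) and (4.3) imply that
$$\|u\|^2+\frac1r\|Ju\|^2=O\Big(\|e_1\|^2+\frac1r\|e_2\|^2\Big).\tag{4.4}$$

In the $C^2$ case, (4.4) gives $u=o(r)$ and $Ju=o(r^{3/2})$. Hence $p=O(r)$, and $q=o(r^{1/2})$ by (4.2). A second Taylor expansion gives
$$c(\hat x)=-rq+O(r^2),\qquad z(\hat x,\hat y)=\hat z-\rho Du+O(r\|q\|)+o(r).\tag{4.5}$$
It follows that $r(\hat x,\hat y)=o(r)$.

In the Lipschitz case, (4.4) gives $u=O(r^{3/2})$ and $Ju=O(r^2)$, so that $q=O(r)$. The last term of (4.5) is now $O(r^2)$, and it remains only to show that $Du=O(r^2)$. Let $z^\circ=z(x^*,y^\circ)$, with $y^\circ$ as in (G1). Then $z^\circ-\bar z=J_*^T(\bar y-y^\circ)$, and so
$$\hat x^Tz^\circ=u^Tz^\circ=\hat x^T\bar z+(\bar y-y^\circ)^TJ_*u.$$
The first term on the right is $O(r^3)$ by (4.3). The second is $O(r^2)$, because $J_*u=Ju+O(r\|u\|)$. As $z^\circ$ is positive and $\hat x$ is nonnegative on $\mathcal A(x^*)$, it follows that $Du=D\hat x=O(r^2)$. ∎

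**Theorem 4.1.** *Let Condition (G) hold.*

(i) *If $(x^*,y^*)$ is a KKT pair with a positive-definite reduced Hessian, then every local run that starts sufficiently close to $(x^*,y^*)$ is successful.*

(ii) *Every successful run stops at, or converges to, a KKT pair $(x^*,y^*)$ with a positive-definite reduced Hessian. If the run is infinite, then $\delta(x,y)$ tends to zero Q-superlinearly. If the second derivatives are locally Lipschitz, then $(x,y)$ converges Q-quadratically.*

**Proof.** Along any run, the residual is at least halved at each step, and the step length is at most its square root. A run that starts with residual $r$ therefore moves a total distance of at most $4r^{1/2}$. If it starts close to $(x^*,y^*)$, it remains in a neighborhood in which, by Lemma 4.1, every step is defined and accepted. If it reaches a point with zero residual, then $x=x^*$ by (G3), and it stops by (G2). This proves (i).

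Part (ii) is immediate for a run that stops. By the same estimate, an infinite run converges to a KKT pair $(x^*,y^*)$. By (G3), $x-x^*=O(r)$ along the run, and eventually $\mathcal A_\epsilon=\mathcal A(x^*)$. For $u\in T(x^*)$, it holds that $J(x)u=O(r)$. As every step is defined,
$$0\le u^TBu=u^TH(x,y)u+O(r).$$
The reduced Hessian at $(x^*,y^*)$ is therefore positive semidefinite, and it is positive definite by (G2).

The superlinear rate follows from Lemma 4.1 and (G3). In the Lipschitz case the steps are $O(r)$, so $\|(x-x^*,y-y^*)\|=\Theta(r)$. This gives the quadratic rate. ∎

## 5. Global Convergence

The following assumption is the counterpart of [13, Assumption 3.3]. Corollary 5.1 gives conditions on the data under which it holds.

**Assumption 5.1.** *Every M-iteration terminates, and the sequence $\{x_k\}$ is bounded.*

Two conditions on the constraints at a feasible point $x^*$ are used.

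The *local error bound* holds at $x^*$ if the distance from $x$ to the feasible set is $O(\|c(x)\|)$ for all $x$ near $x^*$ with $x_{\mathcal B}\ge0$. It holds for linear constraints, under the MFCQ, and under the constant-rank condition CRSC of [3].

The constraints have *complementarity form* if $c$ consists of a $C^2$ function $\tilde c$, with Jacobian $\tilde J$, together with the products $x_ix_j$ for a collection of disjoint pairs $\{i,j\}\subseteq\mathcal B$. In this case the *MPCC-LICQ* holds at $x^*$ if the columns of $\tilde J(x^*)$ with indices in $\mathcal F(x^*)$ form a matrix with full row rank.

**Theorem 5.1.** *Let $f$ and $c$ be $C^2$. There is a null set $\mathcal N$, depending only on $f$ and the constraints, with the following property. If $v\notin\mathcal N$ and Assumption 5.1 holds, then exactly one of the following cases occurs.*

(A) *Some local run is successful. It stops at, or converges to, a strict local minimizer at which the second-order sufficient conditions hold for every multiplier. In the case of convergence, $\delta$ tends to zero Q-superlinearly, and the primal-dual iterates converge Q-quadratically if the second derivatives are locally Lipschitz.*

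(B) *There are infinitely many M-iterations, $\|y_k\|\to\infty$, and every limit point $x^*$ of $\{x_k\}$ has the following properties.*

1. *If $x^*$ is infeasible, it is a KKT point for minimizing $\|c(x)\|^2$ subject to $x_{\mathcal B}\ge0$.*
2. *If $x^*$ is feasible, the local error bound fails at $x^*$.*
3. *If $c$ is tame, then $x^*$ is not a KKT point of* (NP).
4. *If the constraints have complementarity form and $x^*$ is feasible, the MPCC-LICQ fails at $x^*$.*

*Condition (G) alone suffices for all the conclusions other than 3 and 4.*

Conclusion 3 involves no constraint qualification. For tame constraints and almost every $v$, a single KKT limit point of $\{x_k\}$ forces case (A). By (3.1a), every feasible limit point satisfies the approximate KKT conditions, and so is a KKT point under the constant positive generator condition [3]. For tame constraints, the weak condition used in [13] for first-order convergence is therefore enough for a superlinear rate.

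The proof is given in four lemmas. In each of them there are infinitely many M-iterations, and all limits are taken along subsequences. The identity
$$c(x_k)=\mu_k(y_k^E-y_k)$$
shows that $y_k$ is bounded if and only if $c(x_k)=O(\mu_k)$.

**Lemma 5.1.** *If Condition (G) and Assumption 5.1 hold, then $\|y_k\|\to\infty$.*

**Proof.** Otherwise, a subsequence of $(x_k,y_k)$ converges to some $(x^*,y^*)$. Then $c(x_k)=O(\mu_k)$, and (3.1a) gives $r(x_k,y_k)=O(\mu_k)$. Hence $(x^*,y^*)$ is a KKT pair, and (G3) gives $x_k-x^*=O(\mu_k)$.

Every $u\in T(x^*)$ is admissible in (3.1b) for large $k$, and satisfies $J(x_k)u=O(\mu_k)$. Therefore,
$$-\mu_k\|u\|^2\le u^TH(x_k,y_k)u+\frac1{\mu_k}\|J(x_k)u\|^2=u^TH(x_k,y_k)u+O(\mu_k).$$
The reduced Hessian is positive semidefinite, and hence positive definite by (G2). By Theorem 4.1(i), the local run from $(x_k,y_k)$ is successful for some $k$. This is impossible if there are infinitely many M-iterations. ∎

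The next three lemmas give conditions under which the multipliers are bounded. A result similar to the first is known under quasinormality [2].

**Lemma 5.2.** *If $x_k\to x^*$, where $x^*$ is feasible and satisfies the local error bound, then $y_k$ is bounded.*

**Proof.** Write $c_k=c(x_k)$. Let $x_k+d_k$ be a feasible point nearest to $x_k$. Then $d_k=O(\|c_k\|)$ and $J(x_k)d_k=-c_k+o(\|c_k\|)$. The components of $d_k$ in $\mathcal A(x_k)$ are nonnegative, so (3.1a) gives
$$-\sqrt n\,\mu_k\|d_k\|\le\nabla L(x_k)^Td_k=O(\|c_k\|)-(1+o(1))\frac{\|c_k\|^2}{\mu_k}.$$
It follows that $c_k=O(\mu_k)$. ∎

**Lemma 5.3.** *Let $c$ be tame. For almost every $v$, if $x_k\to x^*$ and $x^*$ is a KKT point, then $y_k$ has a bounded subsequence.*

**Proof.** The first step is to choose the null sets $M^0$ of Lemma 2.1, by an argument of the kind used for regularity conditions in stratification theory (cf. [20]). The following standard facts are used [9]: curve selection; the continuity of a definable function off a set of lower dimension; and the fact that a definable subset of a manifold with empty relative interior is null. They are applied on each ball of integer radius.

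Fix a manifold $M$ associated with an active set $\mathcal A$, so that $Z\subseteq\{x:c(x)=0,\ x_{\mathcal A}=0\}$. Let $Z^\circ$ be the interior of $Z$ in $M$. The set $Z\setminus Z^\circ$ is null.

Let $\Psi=\frac12\|c\|^2$. For $\mathcal A'\subseteq\mathcal A$, let $V=\{x:x_{\mathcal A'}=0\}$, and let $\nabla_V\Psi$ be the projection of $\nabla\Psi$ onto $V$. For $\bar x\in Z^\circ$ and an integer $j\ge1$, define
$$E(\bar x)=\Big\{x\in V:\ \nabla_V\Psi(x)^T(x-\bar x)<-\tfrac1j\|\nabla_V\Psi(x)\|\,\|x-\bar x\|\Big\},$$
and let $\varphi(\bar x)=\min\{1,\operatorname{dist}(\bar x,E(\bar x))\}$.

The function $\varphi$ is positive. Otherwise, curve selection gives a definable curve $x(t)\in E(\bar x)$, which is $C^1$ for small $t>0$, with $x(t)\to\bar x$ as $t\downarrow0$. Its unit tangent has a limit, and the unit secant $(x(t)-\bar x)/\|x(t)-\bar x\|$ has the same limit. The inequality defining $E(\bar x)$ then gives $\frac{d}{dt}\Psi(x(t))<0$ for small $t$. This is impossible, because $\Psi\ge0$ and $\Psi(\bar x)=0$.

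As $\varphi$ is definable on each ball, its points of discontinuity form a null set. Let $M^0$ be the union of $Z\setminus Z^\circ$ and these null sets, over all $\mathcal A'$ and $j$.

Now let $v$ be as in Lemma 2.1, and let $M$ be adapted to $x^*$. Pass to a subsequence on which $\mathcal A(x_k)$ is a fixed set $\mathcal A'\subseteq\mathcal A(x^*)$. Let $\bar x_k=\theta(s_k)$, where $s_k$ is the projection of $x_k-x^*$ onto $T$. As $x^*\in Z^\circ$, it holds that $\bar x_k\in Z^\circ$ for large $k$. The vector $d_k=x_k-\bar x_k$ lies in $T^\perp\cap V$ and is nonnegative on $\mathcal A(x^*)$.

If $d_k=0$ infinitely often, then $c(x_k)=0$ infinitely often, and the result holds. Otherwise, assume that $t_k=\|d_k\|>0$ and $d_k/t_k\to d$. Then
$$c(x_k)=t_k\big(J_*d+o(1)\big).$$
Condition (3.1a) states that the projection of $\nabla L(x_k)$ onto $V$ is $O(\mu_k)$. Hence $\nabla_V\Psi(x_k)=O(\mu_k)$, and
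$$\frac{\nabla_V\Psi(x_k)^Td_k}{\mu_kt_k}=-g(x^*)^Td+(y_k^E)^TJ_*d+o(1).\tag{5.1}$$

If $J_*d\ne0$, the left-hand side of (5.1) is $(t_k/\mu_k)(\|J_*d\|^2+o(1))$. As the right-hand side is bounded, $t_k=O(\mu_k)$. Hence $c(x_k)=O(\mu_k)$, as required.

Suppose that $J_*d=0$. As $d$ is a unit vector in $T^\perp$, its components in $\mathcal A(x^*)$ are not all zero. They are nonnegative, so (G1) gives
$$g(x^*)^Td=z(x^*,y^\circ)^Td>0.$$
It follows from (5.1) and the bound $\nabla_V\Psi(x_k)=O(\mu_k)$ that $x_k\in E(\bar x_k)$ for some fixed $j$ and all large $k$. Thus $\varphi(\bar x_k)\le t_k\to0$. This contradicts the continuity and positivity of $\varphi$ at $x^*$. ∎

The last lemma adapts a negative-curvature argument that is familiar for complementarity constraints [4, 6].

**Lemma 5.4.** *Let the constraints have complementarity form. For almost every $v$, if $x_k\to x^*$, where $x^*$ is feasible and satisfies the MPCC-LICQ, then $y_k$ is bounded.*

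**Proof.** For $\mathcal A\subseteq\mathcal B$, consider the manifold of points at which $\tilde c(x)=0$, $x_{\mathcal A}=0$, and the gradients of these constraints are linearly independent. Fix $i\in\mathcal A$. The vectors $\nabla f(x)-\tilde J(x)^T\tilde y-\zeta$, with $x$ on this manifold and $\zeta$ supported on $\mathcal A\setminus\{i\}$, form the $C^1$ image of a manifold of dimension $n-1$. Assume that $v$ lies outside all these null sets.

The iteration index is omitted in what follows. Write the multiplier as $(\tilde y,-\eta)$, so that $\eta_{ij}=x_ix_j/\mu-y^E_{ij}\ge-y_{\max}$. Let $\zeta=g-\tilde J^T\tilde y$ and $\Lambda=1+\|\tilde y\|$. For each pair,
$$\nabla_iL=\zeta_i+\eta_{ij}x_j,\qquad \nabla_jL=\zeta_j+\eta_{ij}x_i,$$
and $\nabla_lL=\zeta_l$ for an unpaired index $l$. If $\eta_{ij}>y_{\max}$, then $x_i$ and $x_j$ are both positive, and (3.1a) gives
$$\eta_{ij}x_j=-\zeta_i+O(\mu),\qquad \eta_{ij}x_i=-\zeta_j+O(\mu).\tag{5.2}$$

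Consider a pair with $x_j^*>0=x_i^*$. By (5.2), $\eta_{ij}=O(\Lambda)$, and so $\eta_{ij}x_i=o(\Lambda)$. Condition (3.1a) then gives $\zeta_l=o(\Lambda)$ for all $l\in\mathcal F(x^*)$. The MPCC-LICQ implies that $\tilde y$ is bounded. It follows that for each such pair, $\eta_{ij}$ is bounded and $x_i=O(\mu)$.

If $y_k$ is unbounded, then along a subsequence $\eta_{ij}\to+\infty$ for some pair with $x_i^*=x_j^*=0$. It may also be assumed that $\tilde y$ converges. The limit $\zeta^*$ of $\zeta$ vanishes on $\mathcal F(x^*)$, so $\zeta^*_i$ and $\zeta_j^*$ are nonzero by the choice of $v$. By (5.2), the ratio $x_i/x_j$ has a finite positive limit. As $x_ix_j/\mu\to\infty$, both $x_i$ and $x_j$ eventually exceed $\mu$.

Define $u_i=x_i/x_j$ and $u_j=-1$, and set the other components of $u$ in $\mathcal A(x^*)$ to zero. By the MPCC-LICQ, the components in $\mathcal F(x^*)$ can be chosen bounded and such that $\tilde J(x)u=0$. The vector $u$ is admissible in (3.1b). The derivative of $x_ix_j$ along $u$ is zero, and that of every other product is $O(\mu)$. Every other pair has a zero component in $u$, and so contributes nothing to $u^THu$. Therefore,
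$$u^T\nabla^2L\,u=O(1)-2\eta_{ij}\frac{x_i}{x_j}\to-\infty,$$
which contradicts (3.1b). ∎

**Proof of Theorem 5.1.** Let $\mathcal N$ be the union of the exceptional sets of Corollary 2.1 and, where they apply, Lemmas 5.3 and 5.4. If a local run is successful, case (A) follows from Theorem 4.1(ii).

Otherwise, there are infinitely many M-iterations, and $\|y_k\|\to\infty$ by Lemma 5.1. Along a subsequence converging to $x^*$, it holds that $\mu_k\nabla L(x_k)\to J_*^Tc(x^*)$. Multiplying (3.1a) by $\mu_k$ and taking limits gives conclusion 1. Conclusions 2, 3 and 4 follow from Lemmas 5.2, 5.3 and 5.4, respectively. ∎

The next two results make no assumption about the iterates.

**Corollary 5.1.** *Let $f$ and $c$ be $C^2$, and let $v\notin\mathcal N$. Suppose that, on the set $\{x:x_{\mathcal B}\ge0\}$, the function $f_v$ is bounded below and $f_v+\|c\|^2$ is coercive. Suppose also that each feasible point satisfies the local error bound or, for constraints in complementarity form, the MPCC-LICQ. Then case (A) occurs for every feasible $x_0$ and every $y_0$.*

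**Proof.** The inequality
$$L\ge f_v+\frac1{4\mu}\|c\|^2-\mu\|y^E\|^2$$
shows that $L$ has compact level sets, so the procedure of Section 3.1 terminates. Step 2 of Algorithm 1 gives $L(x_k)\le L(x_0)=f_v(x_0)$. Hence $\{x_k\}$ is bounded and $c(x_k)=O(\mu_k^{1/2})$. In case (B), there would be a feasible limit point, which is excluded by conclusions 2 and 4. ∎

**Corollary 5.2.** *Let $f,h_1,\dots,h_m$ be $C^2$ functions, with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Define*
$$\phi(x)=f(x)-v^Tx+\omega\max\{0,h_1(x),\dots,h_m(x)\}.$$
*Apply Algorithm 1 to the problem*
$$\underset{x,t,s}{\text{minimize}}\;\; f(x)-v^Tx+\omega t\quad\text{subject to}\quad t-h_i(x)-s_i=0\ \ (1\le i\le m),\quad t\ge0,\ \ s\ge0,$$
*starting from any $x_0$ together with feasible values of $t$ and $s$. For almost every $(v,\omega)$ with $\omega>0$, case (A) occurs, and the $x$-component of the limit is a strict local minimizer of $\phi$.*

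**Proof.** The vector $(v,-\omega)$ is a linear perturbation in the variables $(x,t)$. By Remark 2.1, Condition (G) holds for almost every $(v,\omega)$. The boundedness and coercivity conditions of Corollary 5.1 hold. If $e$ is the vector of constraint residuals, then increasing $t$ by $\|e\|_\infty$ and each $s_i$ by $e_i+\|e\|_\infty$ gives a feasible point. The error bound therefore holds everywhere. The proof of Corollary 5.1 applies, and it uses only Condition (G) in this case.

At a local minimizer, $t=\max\{0,h_1(x),\dots,h_m(x)\}$. This expression is continuous in $x$, so a strict local minimizer of the constrained problem gives one of $\phi$. ∎

The function $\phi$ is the $\ell_\infty$ penalty function for the constraints $h(x)\le0$. These may be degenerate or inconsistent, and may include equations written as pairs of inequalities. If the limit is feasible for them, it is a strict local minimizer of $f_v$ subject to $h(x)\le0$.

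## 6. Examples

The first example shows that a generic objective does not remove the need for stabilization.

**Example 6.1.** Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, with no bounds, and let
$$c_1(x)=e^{x_1}-1,\qquad c_2(x)=x_2(e^{x_1}-1).$$
The feasible set is the line $x_1=0$. The Jacobian has rank one on this line and rank two elsewhere, so the MFCQ and WCRC fail at every feasible point. For every $v$, the solution is $(0,v_2)$, and its multipliers form a line.

At a point with $x_1>0$, the linearized constraints have the unique solution $p=(e^{-x_1}-1,\,0)$, and $x_1+p_1>0$. Conventional SQP with unit steps therefore never changes $x_2$. Unless $x_2=v_2$ initially, it converges to a point that is not a KKT point.

On the other hand, the local error bound holds and there are no infeasible stationary points. Under Assumption 5.1, Theorem 5.1 gives quadratic convergence of Algorithm 1 for almost every $v$.

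The second example shows that neither the exceptional set nor case (B) can be omitted.

**Example 6.2.** Consider minimizing $x^2-vx$ subject to $x^2=0$. For $v=0$, every $y$ is a multiplier and $y=1$ is critical. For $v\ne0$, there is no KKT point, and Algorithm 1 with $x_0=0$ is in case (B).

## 7. Conclusions

For fixed $C^2$ constraints, critical multipliers occur only for a null set of linear perturbations of the objective. Rank deficiency and nonunique multipliers may persist for every objective. However, at the KKT points of almost every member of the family, constraints that are redundant to first order are also redundant to second order along the active manifold. The reduced Hessian is then nonsingular and does not depend on the multiplier.

For such objectives, second-order global convergence and stabilized local convergence fit together. If the safeguarding iterates are bounded, the only alternative to superlinear convergence to a strict local minimizer is divergence of the multiplier estimates. For analytic or semialgebraic constraints, this happens only when no limit point has a multiplier.

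The analysis is qualitative. The constants in the error bound may deteriorate as $v$ approaches the exceptional set, so a problem close to one with critical multipliers may still exhibit a long initial phase of slow convergence.
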